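\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ve}{\varepsilon}

\begin{document}

\title[Gaussian width and maxima on vertices]{Gaussian width and the number of maxima\\ on the vertices of a polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Homogeneous polynomial, polytope, relative maximum, Gaussian width}

\begin{abstract}
Consider a polytope with $m$ vertices, none at the origin. Let $N$ be the number of vertices at which a Bombieri--Gaussian $k$-homogeneous polynomial, $k\ge2$, has a relative maximum. We find an exact formula for $\E N$. It gives $\E N\le\sqrt k\,m^{1-1/k}$ and, with an inequality of Mulgund, shows that the zero-centered regular simplex maximizes $\E N$ among the polytopes with $m$ vertices that contain the origin. For fixed $k$ and $m\to\infty$, we then characterize the polytopes for which $N=m^{1-1/k+o(1)}$ with probability tending to one. If the vertices lie on the unit sphere, this happens exactly when the Gaussian width is asymptotic to $\sqrt{2\log m}$. The same method gives the exponential growth rate of $N$ on the cube, in probability, for each $k\ge3$.
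\end{abstract}

\maketitle

\section*{Introduction}

Whether a typical homogeneous polynomial has a maximum at a vertex has been studied for several particular convex bodies (\cite{CZ}, \cite{PGV}, \cite{PZ1}, \cite{PZ2}). Pinasco, Smucler and Zalduendo \cite{PSZ} treated the zero-centered regular simplex, using the Gaussian measure of the Bombieri norm. They proved that in degree $k>4$ some vertex carries a relative maximum, with probability tending to one as the dimension grows. They also pointed to the dependence between vertices as the obstacle to a similar result for the cube. It has since been shown that the vertices of the cube are almost norming \cite{PZ3}, but this does not produce a relative maximum at any of them.

Here we let the polytope vary. If it has $m$ vertices, how large can the number $N$ of vertices carrying a relative maximum be, and which polytopes do best? We always assume that $k\ge2$ and that the origin is not a vertex. We prove that $\E N\le\sqrt k\,m^{1-1/k}$. Among polytopes with $m\ge3$ vertices that contain the origin, the simplex of \cite{PSZ} is the only maximizer of $\E N$, up to dilations and linear isometries.

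Our main result, Theorem \ref{main}, concerns $N$ itself. For fixed $k$ and $m\to\infty$, we have $N=m^{1-1/k+o(1)}$ with probability tending to one if and only if $\E N=m^{1-1/k+o(1)}$, and this property does not depend on $k$. For polytopes inscribed in the unit sphere it is equivalent to the Gaussian width being asymptotic to $\sqrt{2\log m}$. No symmetry or separation of the vertices is required. The result covers the simplex, the cross-polytope, the Birkhoff polytope and sparse hypersimplices, in every degree $k\ge2$. (The negative result of \cite{PGV} for $k=2$ concerns norm attainment under a different measure.) We also treat inscribed polytopes with well spread vertices, in sufficiently large degree, and the cube, in every degree $k\ge3$.

Several earlier results are close to ours. The change of measure behind our formula is that of Balakrishnan's expression for the probability of correct decoding \cite{Bal}. Addario-Berry, Devroye, Lugosi and Oliveira \cite{ADLO} have a formula of the same shape for local optima of the Sherrington--Kirkpatrick model. Given the formula, the extremality of the simplex is a short deduction from a theorem of Mulgund \cite{Mul}, who applied it to local maxima of Gaussian eigenvectors of graphs. Bhamidi, Dey and Nobel \cite{BDN} counted locally optimal submatrices of fixed size, a bilinear relative of the case of the hypersimplex. Our condition on the width is known as extremality of a Gaussian field \cite{DEZ}. For the cube, the growth rate of the mean is the one computed for spin glasses in \cite{GM}. Second moment arguments for stable optima of quadratic functions on the discrete cube appear in \cite{DGZ} and \cite{MSS}.

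Dependence is again the main difficulty. In \cite{PSZ} the gradients at the vertices are compared in total variation with independent ones. This cannot work for the cube or the Birkhoff polytope, which have far more vertices than the polynomial has coefficients. We use instead a lower tail inequality, Lemma \ref{tail}. Its proof follows Neveu's stochastic approach to hypercontractivity \cite{Nev} (see also \cite{Led}), applied to a different functional. The inequality allows us to pass from a second moment estimate with errors $m^{o(1)}$ to a statement of high probability. Such a passage is usually made by concentration of measure, as in \cite{Fr}, but being a relative maximum is not preserved by small perturbations.

Section 1 describes the gradients of a random polynomial. Section 2 contains the formula for $\E N$ and the extremal property of the simplex. In Section 3 we prove the lower tail estimates, and in Section 4 we use them to count maxima as $m$ grows.

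\section{Gradients of random polynomials}

Let $T$ be a standard Gaussian vector in the Hilbert space $\bigotimes_k\R^n$, and put $P(x)=\langle T,x^{\otimes k}\rangle$. Then $\E P(x)P(y)=\langle x,y\rangle^k$, and the law of $P$ is the standard Gaussian measure of the Bombieri norm. Let $S$ be the orthogonal projection onto the symmetric tensors. For a unit vector $u$ define
$$
J_ub=\sqrt k\,S\big(u^{\otimes(k-1)}\otimes b\big)\quad(b\in\R^n),\qquad G_u=J_u^*T=\frac{\nabla P(u)}{\sqrt k}.
$$
As computed in \cite[Section 1]{PSZ},
\begin{equation}\label{cov}
\langle J_ub,J_vc\rangle=\langle u,v\rangle^{k-1}\langle b,c\rangle+(k-1)\langle u,v\rangle^{k-2}\langle b,v\rangle\langle u,c\rangle .
\end{equation}
In particular $\|J_ub\|\ge\|b\|$. Also $G_u=\sqrt k\,P(u)u+G_u^\perp$, where $G_u^\perp$ is standard Gaussian in $u^\perp$ and independent of $P(u)$. Write
$$
\kappa=1-\frac1k .
$$
With respect to the standard Gaussian measure $\gamma$ of $\R^n$, the density of $G_u$ is
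\begin{equation}\label{dens}
g\longmapsto k^{-1/2}\exp\big(\kappa\langle g,u\rangle^2/2\big).
\end{equation}

Given unit vectors $u_i$, we write $J_i=J_{u_i}$, $G_i=G_{u_i}$ and $q_{ij}=\langle u_i,u_j\rangle$. Since $S$ is a contraction, for all $c_i\in\R^n$,
\begin{equation}\label{contr}
\Big\|\sum_iJ_ic_i\Big\|^2\le k\Big\|\sum_iu_i^{\otimes(k-1)}\otimes c_i\Big\|^2=k\sum_{i,j}q_{ij}^{k-1}\langle c_i,c_j\rangle .
\end{equation}

The letter $G$ denotes a vector with law $\gamma$, and $Z,Z_0,Z_1,\dots$ are independent standard normal variables with distribution function $\Phi$. We often use the bound $1-\Phi(t)\le\frac12e^{-t^2/2}$ for $t\ge0$. We also need the hypercontractive inequality of Nelson \cite{Nel} and its reverse, due to Borell \cite{Bor}. Let $W',W''$ be independent standard Gaussian vectors, let $0\le\rho<1$, and put $W=\rho W'+\sqrt{1-\rho^2}\,W''$. If the event $\mathcal A$ depends only on $W$ and the event $\mathcal B$ only on $W'$, then
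\begin{equation}\label{hyper}
\big(\Prob(\mathcal A)\Prob(\mathcal B)\big)^{1/(1-\rho)}\le\Prob(\mathcal A\cap\mathcal B)\le\big(\Prob(\mathcal A)\Prob(\mathcal B)\big)^{1/(1+\rho)}.
\end{equation}
The upper bound holds for $\rho=1$ as well.

\section{The simplex and the expected number of maxima}

Let $K\subset\R^n$ be a polytope, of any dimension, with non-zero vertices $a_1,\dots,a_m$, where $m\ge2$. Put $u_i=a_i/\|a_i\|$. The open normal cones
$$
C_i=\{g\in\R^n:\langle g,a_i-a_j\rangle>0\text{ for all }j\ne i\}
$$
are disjoint and cover $\R^n$ up to a null set. Almost surely none of the numbers $\langle\nabla P(a_i),a_i-a_j\rangle$, $j\ne i$, vanishes. So, up to a null set, $P$ has a maximum at $a_i$ relative to $K$ exactly on the event $A_i=\{G_i\in C_i\}$. Set
$$
N=N(K)=\sum_{i=1}^m\one_{A_i},
$$
and let $N^+$ count only those maxima at which $P$ is positive. Neither number changes when $K$ is dilated.

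Define a random variable $Y$ by $Y=\langle G,u_i\rangle$ on $\{G\in C_i\}$. We call $K$ \emph{inscribed} if its vertices lie on the unit sphere. In that case $Y=\max_{x\in K}\langle G,x\rangle$, and $w(K)=\E Y$ is the Gaussian width of $K$.

\begin{theorem}\label{mean}
For every polytope $K$ with $m\ge2$ vertices, none at the origin,
\begin{equation}\label{formula}
\E N=\frac1{\sqrt k}\,\E\,e^{\kappa Y^2/2}\le\sqrt k\,m^{\kappa},\qquad
\E N^+=\frac1{\sqrt k}\,\E\big[e^{\kappa Y^2/2}\one_{Y>0}\big].
\end{equation}
Moreover $\E N\le\E N^++\frac12$. If $0\in K$, then $N=N^+$ almost surely.
\end{theorem}

\begin{proof}
By \eqref{dens}, $\Prob(A_i)=k^{-1/2}\,\E[e^{\kappa Y^2/2}\one_{G\in C_i}]$. Summing over $i$ gives the formula for $\E N$. The formula for $\E N^+$ follows in the same way, because $P(a_i)$ has the sign of $\langle G_i,u_i\rangle$.

For $t\ge0$ we have $\Prob(|Y|>t)\le me^{-t^2/2}$. Thus $Y^2/2-\log m$ is stochastically smaller than an exponential variable of mean one, and
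\begin{equation}\label{mgf}
\E\,e^{sY^2/2}\le\frac{m^s}{1-s}\qquad(0<s<1).
\end{equation}
Taking $s=\kappa$ gives the bound in \eqref{formula}.

Let $h=\max_i\langle G,a_i\rangle$, and let $a_1$ be a vertex of least norm. If $G\in C_i$ and $Y<0$, then $Y=h/\|a_i\|\ge h/\|a_1\|\ge\langle G,u_1\rangle$. Hence
$$
\E(N-N^+)\le k^{-1/2}\,\E\big[e^{\kappa Z^2/2}\one_{Z<0}\big]=\tfrac12 .
$$
Finally, if $0\in K$ then $h\ge0$, so $Y>0$ almost surely.
\end{proof}

Let $\Delta$ be a zero-centered regular simplex with $m$ vertices, so that $q_{ij}=-1/(m-1)$ for $i\ne j$. Put $M_K=\max_i\langle G,u_i\rangle$. Mulgund \cite[Theorem 1.1]{Mul} proved that for any $m$ unit vectors $u_i$,
\begin{equation}\label{mul}
\Prob(M_K>t)\le\Prob(M_\Delta>t)\qquad(t\in\R).
\end{equation}
He also proved that the inequality is strict for every $t>0$, unless $q_{ij}=-1/(m-1)$ for all $i\ne j$.

\begin{theorem}\label{extremal}
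Let $K$ have $m\ge3$ vertices, none at the origin. Then $\E N^+(K)\le\E N(\Delta)$, with equality if and only if $K$ is a zero-centered regular simplex. If $0\in K$, the same holds for $\E N(K)$.
\end{theorem}

\begin{proof}
The function $\psi(t)=e^{\kappa t^2/2}\one_{t>0}$ is non-decreasing. Also $Y\le M_K$, with equality when $K=\Delta$. By \eqref{formula} and \eqref{mul},
$$
\sqrt k\,\E N^+(K)=\E\psi(Y)\le\E\psi(M_K)\le\E\psi(M_\Delta)=\sqrt k\,\E N(\Delta).
$$
Suppose that equality holds. Since $\psi$ is strictly increasing on $(0,\infty)$, we get $q_{ij}=-1/(m-1)$ for $i\ne j$, and then $Y=M_K$ almost surely. If $\|a_i\|>\|a_j\|$, every $g$ close enough to $u_i+u_j$ lies in $C_i$. Those with $\langle g,u_j\rangle>\langle g,u_i\rangle$ form a non-empty open set on which $Y<M_K$, a contradiction. So all the vertices have the same norm.
\end{proof}

\section{Dependent events and lower tails}

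In this section $(u_i)_{i\in I}$ is a finite family of unit vectors, the sets $B_i\subset\R^n$ are Borel, and $E_i=\{G_i\in B_i\}$. Put
$$
X=\sum_i\one_{E_i},\qquad
R_q=\max_i\sum_{j:\,|q_{ij}|>q}\one_{E_j},\qquad
\Pi_\sigma=\sum_{i,j:\,|q_{ij}|\ge\sigma}\one_{E_i\cap E_j}.
$$
Terms with $j=i$ are included, so $\Pi_0=X^2$. The first lemma shows that $X$ is unlikely to be small, unless many of the events occur in nearby directions.

\begin{lemma}\label{tail}
Let $q\in(0,1)$, $\alpha>1$ and $\theta,\eta>0$ satisfy
\begin{equation}\label{cond}
k\,(q^{k-1}+\eta)(1+\theta)\le1-\frac1\alpha .
\end{equation}
Then for every $y>0$,
$$
\Prob(X\le y)\le\bigg(\frac{2y}{\sum_i\Prob(E_i)^\alpha}\bigg)^{\theta}+\frac{\E R_q}{\eta y}.
$$
\end{lemma}

\begin{proof}
Discard the indices with $\Prob(E_i)=0$. Realize $T$ as the value at time $1$ of a standard Brownian motion $(T_t)$ in $\bigotimes_k\R^n$, with filtration $(\mathcal F_t)$. Consider the continuous martingales
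$$
x_i(t)=\Prob(E_i\mid\mathcal F_t),\qquad r(t)=\E(R_q\mid\mathcal F_t),\qquad 0\le t\le1 .
$$
For $t<1$ we have $x_i(t)=F_i(t,J_i^*T_t)$, where $F_i(t,z)=\Prob(z+\sqrt{1-t}\,G_i\in B_i)$ is smooth and positive. Hence $dx_i=x_i\langle J_ib_i,dT_t\rangle$, with $b_i=(\nabla_z\log F_i)(t,J_i^*T_t)$.

Put $V=y+\sum_ix_i^\alpha$ and $\pi_i=x_i^\alpha/V$. By It\^o's formula, the drift of $V^{-\theta}$ is
\begin{equation}\label{drift}
\frac{\theta\alpha}2V^{-\theta}\bigg[\alpha(1+\theta)\Big\|\sum_i\pi_iJ_ib_i\Big\|^2-(\alpha-1)\sum_i\pi_i\|J_ib_i\|^2\bigg].
\end{equation}
Let $t_*$ be the first time at which $r(t)\ge\eta y$, with $t_*=1$ if there is no such time. Note that $\sum_j\pi_j\le1$ and $\pi_j\le x_j/y$. So for $t<t_*$ and every $i$,
$$
\sum_j\pi_j|q_{ij}|^{k-1}\le q^{k-1}+\frac1y\sum_{j:\,|q_{ij}|>q}x_j\le q^{k-1}+\frac{r(t)}y\le q^{k-1}+\eta .
$$
Using \eqref{contr}, then $2|\langle b_i,b_j\rangle|\le\|b_i\|^2+\|b_j\|^2$, and then $\|b_i\|\le\|J_ib_i\|$, we obtain
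\begin{align*}
\Big\|\sum_i\pi_iJ_ib_i\Big\|^2&\le k\sum_i\pi_i\|b_i\|^2\sum_j\pi_j|q_{ij}|^{k-1}\\
&\le k\,(q^{k-1}+\eta)\sum_i\pi_i\|J_ib_i\|^2 .
\end{align*}
By \eqref{cond}, the drift \eqref{drift} is non-positive before $t_*$. The process $V^{-\theta}$ is bounded and continuous on $[0,1]$, so $\E V(t_*)^{-\theta}\le V(0)^{-\theta}$.

On the event $\{t_*=1,\ X\le y\}$ we have $V(t_*)=y+X\le2y$. This event therefore has probability at most $(2y/V(0))^\theta$. Finally, Doob's inequality gives $\Prob(t_*<1)\le\E R_q/(\eta y)$.
\end{proof}

The sum $\sum_i\Prob(E_i)^\alpha$ may be much smaller than $\E X$. To avoid this loss, we first reveal most of the polynomial and apply the lemma to the rest. For $\tau\in(0,1)$ write
$$
T=\rho T'+\tau T'',\qquad\rho=\sqrt{1-\tau^2},
$$
with $T',T''$ independent standard Gaussian tensors. Let $P',P''$ be the corresponding polynomials, and put $p_i'=\Prob(E_i\mid T')$.

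\begin{lemma}\label{boost}
Fix $k\ge2$ and $\beta,c>0$. Consider a sequence of families as above, with $|I|\le m$ and $m\to\infty$. Suppose that
\begin{enumerate}
\item[(i)] $\E X\ge m^{\beta-o(1)}$;
\item[(ii)] $\E\Pi_\sigma\le m^{2\beta-c\sigma^4+o(1)}$ for each $\sigma\in[0,1]$;
\item[(iii)] for each $\delta>0$ there is $\tau\in(0,1)$ such that $\sum_i\Prob(p_i'>1/m)\le m^{\beta+\delta}$ for large $m$.
\end{enumerate}
Then $\Prob(X\ge m^{\beta-\ve})\to1$ for every $\ve>0$.
\end{lemma}

\begin{proof}
Take $q=\eta=1/(8k)$, $\alpha=2$ and $\theta=1$, so that \eqref{cond} holds. Put $\sigma=q^2/\sqrt2$.

We first bound $R_q$. Let $i$ attain the maximum in its definition, let $L$ be the set of the $R_q$ indices counted there, and let $Q=\sum_{j\in L}u_j\otimes u_j$. Then
$$
q^4R_q^2\le\langle Q,u_i\otimes u_i\rangle^2\le\|Q\|^2=\sum_{j,l\in L}q_{jl}^2\le\sigma^2R_q^2+\Pi_\sigma .
$$
Thus $\sigma^2R_q^2\le\Pi_\sigma$, and (ii) gives
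\begin{equation}\label{Rq}
\E R_q\le m^{\beta-c\sigma^4/2+o(1)}.
\end{equation}

Fix $0<\delta<\min(\beta,\,c\sigma^4/10,\,\ve/5)$, and take $\tau$ from (iii). Let
$$
\mathcal A=\{X\ge\tfrac12\E X\},\qquad\mathcal B=\Big\{\sum_ip_i'<m^{\beta-\delta}\Big\}.
$$
By the Paley--Zygmund inequality, $\Prob(\mathcal A)\ge(\E X)^2/(4\E\Pi_0)\ge m^{-o(1)}$. Since $\mathcal B$ depends only on $T'$, the lower bound in \eqref{hyper} yields
$$
m^{\beta-\delta}\ge\E(X\one_{\mathcal B})\ge\tfrac12\,\E X\,\big(\Prob(\mathcal A)\Prob(\mathcal B)\big)^{1/(1-\rho)}.
$$
Hence $\Prob(\mathcal B)\le m^{-\delta(1-\rho)+o(1)}\to0$.

By (iii) and Markov's inequality, with probability tending to one at most $m^{\beta+2\delta}$ indices have $p_i'>1/m$. The other indices contribute at most $1$ to $\sum_ip_i'$. By Cauchy--Schwarz, with probability tending to one,
$$
\sum_i(p_i')^2\ge\frac{(m^{\beta-\delta}-1)^2}{m^{\beta+2\delta}}\ge\tfrac12m^{\beta-4\delta}.
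$$
Given $T'$, the event $E_i$ says that $J_i^*T''$ lies in the Borel set $(B_i-\rho J_i^*T')/\tau$. We may therefore apply Lemma \ref{tail} conditionally on $T'$, with $y=m^{\beta-5\delta}$. Taking expectations,
$$
\Prob(X\le y)\le o(1)+4m^{-\delta}+\frac{\E R_q}{\eta y},
$$
which tends to zero by \eqref{Rq}.
\end{proof}

\section{Counting maxima as $m$ grows}

We now consider sequences of polytopes with $m\to\infty$ vertices, in arbitrary dimensions. We omit the index of the sequence and write $\lambda=\sqrt{2\log m}$. Recall that $w(K)\le\lambda$ for every inscribed polytope.

\begin{theorem}\label{main}
Fix $k\ge2$. For a sequence of polytopes $K$ with $m\to\infty$ vertices, none at the origin, the following are equivalent.
\begin{enumerate}
\item $\Prob\big(m^{1-1/k-\ve}\le N\le m^{1-1/k+\ve}\big)\to1$ for every $\ve>0$.
\item $\E N=m^{1-1/k+o(1)}$.
\item $\Prob\big(Y\ge(1-\ve)\lambda\big)=m^{-o(1)}$ for every $\ve\in(0,1)$.
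\end{enumerate}
If the polytopes are inscribed, these conditions are also equivalent to
\begin{enumerate}
\item[(4)] $w(K)/\sqrt{2\log m}\to1$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{formula}, (1) implies (2). To see that (2) implies (3), fix $s\in(\kappa,1)$. Theorem \ref{mean}, H\"older's inequality and \eqref{mgf} give
$$
\E N\le\frac12+m^{\kappa(1-\ve)^2}+\frac{m^\kappa}{(1-s)^{\kappa/s}}\,\Prob\big(Y\ge(1-\ve)\lambda\big)^{1-\kappa/s},
$$
and (3) follows.

If $K$ is inscribed, $Y$ is a $1$-Lipschitz function of $G$ with mean $w(K)$. By Gaussian concentration, (4) implies that the probability in (3) tends to one. If (4) fails, then $w(K)\le(1-2\ve)\lambda$ along a subsequence, for some $\ve>0$. Along it that probability is at most $m^{-\ve^2}$, so (3) fails.

It remains to prove that (3) implies (1). The upper bound on $N$ follows from \eqref{formula} and Markov's inequality. For the lower bound we verify the hypotheses of Lemma \ref{boost} with $\beta=\kappa$.

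By (3), we can let $\ve\to0$ so slowly that $\Prob(Y\ge t)\ge2m^{-\ve}$ for large $m$, where $t=(1-\ve)\lambda$. Define
$$
B_i=\{g\in C_i:\langle g,u_i\rangle\ge t\},\qquad I=\{i:\gamma(B_i)\ge m^{-1-\ve}\}.
$$
Then $X\le N$ and $\sum_{i\in I}\gamma(B_i)\ge m^{-\ve}$. By \eqref{dens},
$$
\E X\ge k^{-1/2}e^{\kappa t^2/2}m^{-\ve}=m^{\kappa-o(1)},
$$
which is (i).

Next we show that the directions indexed by $I$ are well spread. Uniformly in the unit vector $z$ and in $s\in[0,1]$,
\begin{equation}\label{caps}
\#\{i\in I:\langle u_i,z\rangle\ge s\}\le m^{1-s^2+o(1)}.
\end{equation}
For such an index $i$, let $z_i=z-\langle z,u_i\rangle u_i$. Since $\langle G,u_i\rangle$ and $\langle G,z_i\rangle$ are independent,
$$
\Prob\big(\langle G,u_i\rangle\ge t,\ \langle G,z_i\rangle<-\sqrt{3\ve}\,\lambda\big)\le\tfrac12m^{-(1-\ve)^2-3\ve}\le\tfrac12m^{-1-\ve}.
$$
So a part of $B_i$ of measure at least $\frac12m^{-1-\ve}$ lies in the half-space
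$$
\{g:\langle g,z\rangle\ge st-\sqrt{3\ve}\,\lambda\}.
$$
This half-space has measure at most $m^{-s^2+o(1)}$, and the sets $B_i$ are disjoint. This proves \eqref{caps}.

On $E_i$ we have $P(u_i)\ge t/\sqrt k$. The variance of $P(u_i)+P(u_j)$ is $2(1+q_{ij}^k)\le2(1+q_{ij}^2)$, so
$$
\Prob(E_i\cap E_j)\le\exp\Big(-\frac{t^2}{k(1+q_{ij}^2)}\Big)=m^{-\frac{2}{k(1+q_{ij}^2)}+o(1)}.
$$
By \eqref{caps} with $z=\pm u_j$, at most $m^{2-s^2+o(1)}$ pairs in $I\times I$ have $|q_{ij}|\ge s$. For $s\in[\sigma,1]$, since $k\ge2$,
$$
2-s^2-\frac2{k(1+s^2)}=2\kappa-s^2+\frac2k\cdot\frac{s^2}{1+s^2}\le2\kappa-\frac{s^4}{1+s^2}\le2\kappa-\frac{\sigma^4}2 .
$$
Split $[\sigma,1]$ into $\lceil\log m\rceil$ equal intervals, and group the pairs according to the interval containing $|q_{ij}|$. This gives (ii) with $c=1/2$.

Finally, let $\tau<1/(2\sqrt k)$. If $\rho P'(u_i)<t/\sqrt k-\tau\lambda$, then $E_i$ forces $P''(u_i)>\lambda$, and so $p_i'\le1/m$. Hence, for large $m$,
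$$
\sum_{i\in I}\Prob(p_i'>1/m)\le m\exp\Big(-\frac12\Big(\frac t{\sqrt k}-\tau\lambda\Big)^2\Big)\le m^{\kappa+2\tau}.
$$
This gives (iii), and Lemma \ref{boost} completes the proof.
\end{proof}

Condition (4) is easy to check. Put $w_j=\E\max(Z_1,\dots,Z_j)$, so that $w_j\sim\sqrt{2\log j}$. After a dilation, each of the following polytopes is inscribed and satisfies (4).
\begin{itemize}
\item The zero-centered regular simplex has width $\sqrt{m/(m-1)}\,w_m$.
\item The unit ball of $\ell_1^n$ has $m=2n$ and width at least $w_n$.
\item The Birkhoff polytope, the convex hull of the $d\times d$ permutation matrices, has $m=d!$. Choosing greedily one entry in each row shows that its width is at least $(w_1+\dots+w_d)/\sqrt d\sim\sqrt{2\log d!}$; see also \cite{MS}.
\item The hypersimplex, the convex hull of the vectors in $\{0,1\}^n$ with $d$ ones, has $m=\binom nd$. Let $1\le d=o(n)$. Choosing the best coordinate in each of $d$ disjoint blocks shows that its width is at least $\sqrt d\,w_{\lfloor n/d\rfloor}\sim\sqrt{2\log m}$.
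\end{itemize}
In all these cases $N=m^{1-1/k+o(1)}$ with probability tending to one, for every $k\ge2$.

When (4) fails, Lemma \ref{tail} still produces many maxima if the vertices are well spread and the degree is large.

\begin{theorem}\label{spread}
For $q\in(0,1)$ and $\ve\in(0,\frac12)$ there is $k_0$ such that the following holds for each fixed $k\ge k_0$. Consider inscribed polytopes with $m\to\infty$ vertices and
$$
D:=\max_i\#\{j:|q_{ij}|>q\}\le m^{1/2-\ve}.
$$
Then $\Prob(N\ge m^{1-\ve}/D)\to1$.
\end{theorem}

\begin{proof}
Choose greedily at least $m/D$ vertices with $|q_{ij}|\le q$ for $i\ne j$, and let $K'$ be their convex hull. Passing from $K$ to $K'$ can only decrease $Y$, so $\E N(K)\ge\E N^+(K')$ by \eqref{formula}.

A vertex $u$ of $K'$ carries a positive maximum relative to $K'$ provided that $\sqrt k(1-q)P(u)>\lambda$ and $\langle G_u^\perp,v\rangle\le\lambda$ for all vertices $v$. These two events are independent. The first has probability $m^{-1/(k(1-q)^2)-o(1)}$, and the second has probability at least $1/2$. So if $k(1-q)^2>4/\ve$, then $\E N(K)\ge m^{1-\ve/4}/D$ for large $m$.

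Let $\alpha=1+\ve/2$. By convexity, and since $D\le m^{1/2}$,
$$
\sum_i\Prob(A_i)^\alpha\ge m\,(\E N/m)^\alpha\ge m^{1-3\ve/4}/D .
$$
For large $k$, \eqref{cond} holds with $\theta=1$ and $\eta=q^{k-1}$. Apply Lemma \ref{tail} to the events $A_i$, with $y=m^{1-\ve}/D$. Since $R_q\le D$, we get $\Prob(N\le y)\le2m^{-\ve/4}+m^{-\ve}/\eta\to0$.
\end{proof}

For example, fix $c>0$ and take the convex hull of any $2^{cn}$ or more points of $\{-1,1\}^n$. For $q$ close enough to $1$ and large $n$ we have $D\le m^{1/4}$. Thus $N\ge\sqrt m$ with probability tending to one, in every degree $k\ge k_0(c)$. For the whole cube we can find the exact growth rate.

\begin{theorem}\label{cube}
Fix $k\ge3$ and let $K=[-1,1]^n$. As $n\to\infty$, in probability,
$$
\frac1n\log N\longrightarrow\Sigma_k:=\max_{s\in\R}\Big\{\log\big(2\Phi(s)\big)-\frac{s^2}{2(k-1)}\Big\}>0 .
$$
In particular, the probability that some vertex of the cube carries a relative maximum tends to one.
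\end{theorem}

\begin{proof}
Put $r=k-1$ and $\ell=\log\Phi$. The function $\ell$ is concave and $\ell'(0)>0$. So $\Sigma_k>0$, and the maximum is attained at the unique $s>0$ with $\ell'(s)=s/r$. Write $L_0=-\ell(s)$ and $L_1=s^2/r$. Then $\Sigma_k=\log2-L_0-L_1/2$, and by concavity
\begin{equation}\label{tangent}
\ell(z)\le-L_0-L_1+\frac sr\,z\qquad(z\in\R).
\end{equation}

For a vertex $x$, let $\xi_l$ be $x_l$ times the $l$-th coordinate of $G_{x/\sqrt n}$. Then $A_x=\{\xi_l>0\text{ for all }l\}$, and \eqref{cov} gives $\E\xi_l\xi_{l'}=\delta_{ll'}+r/n$. By Laplace's method,
$$
p:=\Prob(A_x)=\E\,\Phi\big(Z\sqrt{r/n}\big)^n=2^{-n}e^{n\Sigma_k+o(n)}.
$$
Markov's inequality now gives the upper bound on $N$. For the lower bound we apply Lemma \ref{boost} to the events $A_x$, with $m=2^n$ and $\beta=\Sigma_k/\log2$. We have just verified (i).

We turn to (ii). Let $\tilde x$ be a vertex, with corresponding vector $\tilde\xi$. Put $\chi_l=x_l\tilde x_l$ and $q=\frac1n\sum_l\chi_l$. We claim that, uniformly in $x$ and $\tilde x$,
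\begin{equation}\label{pair}
\Prob(A_x\cap A_{\tilde x})\le p^2\exp\big(0.49\,nq^2+o(n)\big).
\end{equation}
If $k$ is even, then $A_{-\tilde x}=A_{\tilde x}$ and we may assume $q\ge0$. Thus $q^{k-1}\ge0$ in all cases. By \eqref{cov},
$$
\E\,\xi_l\tilde\xi_{l'}=q^{k-1}\chi_l\,\delta_{ll'}+\frac rn\,q^{k-2}\chi_l\chi_{l'} .
$$
Let $b=\sqrt{r|q|^{k-2}/(2n)}$. Let $\varsigma=1$ if $q\ge0$, and $\varsigma=-1$ otherwise. Take $Z_0$ independent of $T$. Comparing covariances shows that $(\xi_l+b\chi_lZ_0,\ \tilde\xi_l-\varsigma b\chi_lZ_0)_{l\le n}$ has the same law as
$$
\big(\zeta_l+\sqrt{r/n}\,Z_1+b\chi_lZ_3,\ \ \tilde\zeta_l+\sqrt{r/n}\,Z_2+\varsigma b\chi_lZ_3\big)_{l\le n}.
$$
Here $\zeta_l,\tilde\zeta_l$ are standard normal with correlation $q^{k-1}\chi_l$, and these pairs are independent of each other and of $Z_1,Z_2,Z_3$.

On $A_x\cap A_{\tilde x}\cap\{|Z_0|\le1\}$, all coordinates of the first vector exceed $-b$. Put
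$$
z_l=b+\sqrt{r/n}\,Z_1+b\chi_lZ_3,\qquad\tilde z_l=b+\sqrt{r/n}\,Z_2+\varsigma b\chi_lZ_3,
$$
and condition on $Z_1,Z_2,Z_3$. Using \eqref{hyper} when $\chi_l=1$ and Slepian's inequality when $\chi_l=-1$, we get
$$
\Prob(A_x\cap A_{\tilde x})\le2\,\E\prod_{l=1}^n\big(\Phi(z_l)\Phi(\tilde z_l)\big)^{\omega_l},
$$
where $\omega_l=1/(1+q^{k-1})$ in the first case and $\omega_l=1$ in the second. We have
$$
\frac1n\sum_l\omega_l=1-d,\qquad\frac1n\sum_l\omega_l\chi_l=q-d,\qquad\text{with }d=\frac{1+q}2\cdot\frac{q^{k-1}}{1+q^{k-1}} .
$$
Insert \eqref{tangent} and integrate over $Z_1,Z_2,Z_3$. With $q_+=\max(q,0)$, this gives
\begin{align*}
\frac1n\log\Prob(A_x\cap A_{\tilde x})&\le-2(1-d)(L_0+L_1)\\
&\qquad+L_1\big[(1-d)^2+q_+^{k-2}(q-d)^2\big]+O(n^{-1/2})\\
&=-2L_0-L_1+\Gamma(q)+O(n^{-1/2}),
\end{align*}
where $\Gamma(q)=2L_0d+L_1\big[d^2+q_+^{k-2}(q-d)^2\big]$. Since $\Gamma(q)\le\Gamma(|q|)$, it suffices to show that $\Gamma(q)\le0.49q^2$ on $[0,1]$.

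If $k\ge4$, then $d\le q^3/(2(1-q+q^2))\le q^2/2$, so $\Gamma(q)\le(L_0+L_1)q^2$. Since $\ell'(0.93)>0.314>0.93/3$, we have $s>0.93$. The function $z\ell'(z)-\ell(z)$ decreases for $z>0$. It equals $L_0+L_1$ at $s$ and $0.486\ldots$ at $0.93$, so $L_0+L_1<0.49$.

If $k=3$, then $q^2/2\le d\le\min(0.61q^2,q/2)$, and so
$$
d^2+q(q-d)^2\le q^2\Big(\frac14+q\Big(1-\frac q2\Big)^2\Big)\le\Big(\frac14+\frac8{27}\Big)q^2\le0.55q^2 .
$$
From $\ell'(0.76)=0.384\ldots$ and $\ell'(0.77)=0.380\ldots$ we get $0.76<s<0.77$. Hence $L_0<0.254$ and $L_1<0.297$, and
$$
\Gamma(q)\le(1.22\cdot0.254+0.55\cdot0.297)\,q^2\le0.49q^2 .
$$
This proves \eqref{pair}. At most $4^ne^{-nq^2/2}$ ordered pairs of vertices have a given value of $q$, and there are $n+1$ such values. Therefore $\E\Pi_\sigma\le\exp(2n\Sigma_k-0.01n\sigma^2+o(n))$, which implies (ii).

For (iii), write $\xi=\rho\xi'+\tau\xi''$ according to the decomposition of $T$. The covariance of $\xi''$ has norm $k$, so $\Prob(\|\xi''\|>3\sqrt{kn})\le2^{-n}$. Hence, if $\Prob(A_x\mid T')>2^{-n}$, the coordinatewise negative part of $\xi'$ satisfies $\|\xi'_-\|\le\nu\sqrt n$, where $\nu=3\sqrt k\,\tau/\rho$. For every real $z$,
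$$
\E\exp\big(-(Z+z)_-^2/\nu\big)\le\Phi(z)+\sqrt\nu\le(1+2\sqrt\nu)\,\Phi(|z|).
$$
The vector $\xi'$ has the law of $(Z_l+Z\sqrt{r/n})_{l\le n}$, so
\begin{align*}
\Prob\big(\|\xi'_-\|\le\nu\sqrt n\big)&\le e^{\nu n}\,\E\,e^{-\|\xi'_-\|^2/\nu}\\
&\le e^{(\nu+2\sqrt\nu)n}\,\E\,\Phi\big(|Z|\sqrt{r/n}\big)^n\le2p\,e^{(\nu+2\sqrt\nu)n}.
\end{align*}
Since $\nu\to0$ as $\tau\to0$, summing over the vertices gives (iii).
\end{proof}

The estimate of $\Gamma$ fails for $k=2$, and Theorem \ref{cube} makes no claim in that degree. We also do not know whether, for inscribed polytopes and fixed $k\ge2$, the condition $w(K)\to\infty$ alone implies $\Prob(N\ge1)\to1$.

\end{document}
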